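\documentclass{article}

\usepackage[left=1.25in,top=1in,right=1.25in,bottom=1in,nohead]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Laws}{\mathcal{P}}
\newcommand{\MM}{\mathcal{E}}
\newcommand{\ah}{\widehat{a}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{Minimax excess risk for stationary autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine how much data is needed to learn the best autoregressive
  predictor of order $p$ under squared error, assuming only that the series is
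  bounded and stationary, with range of dependence at most $p^3$. Up to factors
  polynomial in $p$, the minimax excess risk from $n$ observations is
  $\cosh^{-2p}\big(\frac{\log n}{2p}\big)$. Reaching excess risk $\epsilon$
  takes $\exp\big(2\sqrt{p\log(1/\epsilon)}+O(\sqrt p)\big)$ observations, and
  uniform consistency is possible exactly when $p=o(\log^2n)$. A
  ridge-penalized Yule--Walker estimator attains these rates. Least squares
  constrained to stationary models needs $4^{p+o(p)}$ observations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a general regression problem, the inputs and the response may have any joint
distribution. In an autoregression they are lags of one sequence
$\mathbf{X}=\{X_t\}_{t=-\infty}^\infty$, and if that sequence is stationary,
their second moments form a Toeplitz matrix. This paper measures how much that
restriction helps a learner.

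Suppose that $|X_t|\le1$ and that we observe $X_1,\ldots,X_n$. The
autoregressive (AR) predictor with coefficients $\phi_1,\ldots,\phi_p$ has risk
\[
  \E\Big[\Big(X_t-\sum_{j=1}^p\phi_jX_{t-j}\Big)^2\Big].
\]
We want coefficients whose risk is close to the smallest possible, and we do
not assume that the data come from an AR model. For bounded IID regression
data, the corresponding task is impossible. \citet{Shamir2015} shows that any
method which returns a linear predictor, and competes with coefficients of norm
up to $B$, has worst-case excess risk at least of order $\min\{1,B^2/n\}$, even
with one input. \citet{VaskeviciusZhivotovskiy2023} give upper bounds for ridge
regression and constrained least squares with the same dependence on $B$. So
something has to limit the coefficients.

\citet{McDonald2011} observed that, for time series, stationarity does this.
The coefficients of a stationary AR$(p)$ model lie in a bounded set, whose
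convex hull was found by \citet{FamMeditch1978}. They bound the Gaussian
complexity of this set and obtain risk bounds for $\beta$-mixing data from the
results of \citet{MohriRostamizadeh2009}. The set is large, however. Its
closure contains the coefficients of $(1\pm z)^p$, and even for white noise
their bound is informative only when $n\ge4^{p-o(p)}$.

Later bounds avoid the exponential by assuming more.
\citet{AlquierWintenberger2012} impose a bound on the norm of the coefficients.
The VC bounds of \citet{McDonald2017} scale with a uniform bound on the root
mean square of the loss, which over all stationary models is again exponential
in $p$. \citet{Simchowitz2018} assume a correctly specified linear system, and
\citet{Ziemann2024} assume a comparison between the tails and the second
moments of the predictions. None of these says whether the factor $4^p$ is
necessary. Shamir's construction does not decide this either, because it does
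not have the Toeplitz structure.

We show that the right order is $e^{\Theta(\sqrt p)}$, and we find the constant
in the exponent. The upper bound comes from a trade-off: the optimal
coefficients can be very large only if the series is very predictable, and then
a predictor of lower order, with smaller coefficients, is nearly as good. The
lower bound shows that no method of choosing coefficients can improve on this
trade-off. Stationarity therefore regularizes more than the size of the
coefficient set suggests, but not enough to give polynomial sample complexity.
We also show that $4^p$ is the true price of the estimator considered in
\citep{McDonald2011}.

The loss in \citep{McDonald2011} is squared error truncated at a level $M$. A
stationary model has loss at most $4^p$ on our data, so on such models our loss
is theirs with $M=4^p$. We make the cap inactive in order to isolate the effect
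of stationarity. With a fixed cap, VC bounds give rates polynomial in $p$ for
all linear predictors, stationary or not, and our lower bounds do not apply.

Section~\ref{sec:preliminaries} fixes notation and states the results we
borrow. Section~\ref{sec:results} gives the upper and lower bounds and their
proofs. In \S\ref{sec:application} we apply the same tools to constrained least
squares, and \S\ref{sec:discussion} describes what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

We first define the minimax problem and the function which describes its
solution, and then collect some classical facts.

\subsection{Time series and predictors}

Throughout, $\mathbf{X}$ is strictly stationary with $|X_t|\le1$. Its mixing
coefficient $\beta(m)$ is the total variation distance between the joint law of
$(\{X_t\}_{t\le0},\{X_t\}_{t\ge m})$ and the product of the two marginals. Let
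$\Laws_m$ be the set of laws of such sequences with $\beta(m)=0$. Our upper
bound allows general $\beta$-mixing, while the lower bounds use only $\Laws_m$.

We identify a predictor with the polynomial $a(z)=1-\phi_1z-\cdots-\phi_pz^p$,
and a polynomial with its vector of coefficients. Let $\A_p$ be the set of real
polynomials of degree at most $p$ with $a(0)=1$. The \emph{stability domain}
$\B_p\subset\A_p$ consists of those with no zeros in the closed unit disc;
these are the stationary models. We write $\|a\|$ and $\|a\|_1$ for the
Euclidean and $\ell^1$ norms of the coefficients, and $\int$ for the average
over the unit circle, so that $\|a\|^2=\int|a|^2$. Every $a\in\B_p$ has
$\|a\|_1\le2^p$. With $Z_t=(X_t,\ldots,X_{t-p})^\top$ and
$\Gamma=\E[Z_tZ_t^\top]$, the risk and the optimal risk are
\[
  R(a)=a^\top\Gamma a,\qquad R^*=\min_{a\in\A_p}R(a).
\]
For an estimator $\ah$, the random variable $R(\ah)$ is the expected loss of
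the fitted predictor on fresh data.

\begin{definition}[Minimax excess risk]
  $\MM(n,p,m)$ is the infimum of those $\epsilon$ for which some estimator
  $\ah\in\A_p$, based on $X_1,\ldots,X_n$ and possibly randomized, satisfies
  $R(\ah)\le R^*+\epsilon$ with probability at least $2/3$ under every law in
  $\Laws_m$.
\end{definition}

This quantity is nondecreasing in $m$, and taking $\ah=1$ shows that it is at
most $1$.

\begin{definition}[Rate function]
  For $N\ge1$,
  \[
    \psi_p(N)=\cosh^{-2p}\Big(\frac{\log N}{2p}\Big)
    =\frac{4^p}{N\,(1+N^{-1/p})^{2p}},
  \]
  and $\psi_p(N)=1$ for $0<N<1$.
\end{definition}

The two formulas show that $\psi_p(N)$ is nonincreasing in $N$, that
$N\psi_p(N)$ is nondecreasing, and that
\begin{equation}
  \label{eq:psi}
  \exp\Big(-\frac{\log^2N}{4p}\Big)\le\psi_p(N)\le\frac{4^p}{N},
  \qquad\quad p^p\psi_p(p^p)\ge e^{-2}4^p.
\end{equation}
The first lower bound has the right exponent when $\log N$ is small compared to
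$p$.

\subsection{Linear prediction}

The next two lemmas can be found in \citet[Chapters 1 and 2]{Simon2005}.

\begin{lemma}[Szeg\H{o}--Levinson recursion]
  \label{lem:levinson}
  Let $\Gamma$ be a real positive definite Toeplitz matrix of size $p+1$ with
  diagonal $\gamma_0$, and let $a^{(k)}$ minimize $a^\top\Gamma a$ over $\A_k$.
  There are $\alpha_1,\ldots,\alpha_p\in(-1,1)$ such that
  \begin{equation}
    \label{eq:levinson}
    a^{(0)}=1,\qquad a^{(k)}(z)=a^{(k-1)}(z)+\alpha_kz^ka^{(k-1)}(1/z),
  \end{equation}
  and the $k^{th}$ minimum is $\gamma_0\prod_{j\le k}(1-\alpha_j^2)$. For any
  $\alpha_1,\ldots,\alpha_p\in(-1,1)$, the recursion gives $a^{(p)}\in\B_p$ with
  $\int|a^{(p)}|^{-2}=\prod_{j\le p}(1-\alpha_j^2)^{-1}$.
\end{lemma}

Up to sign, the $\alpha_j$ are the partial autocorrelations. A singular
$\Gamma$ is handled by applying the lemma to $(1-\delta)\Gamma+\delta I$ and
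letting $\delta\downarrow0$, under which the optimal risk converges to $R^*$.
In particular, $R^*$ is always attained in the closure of $\B_p$.

\begin{lemma}[Fej\'er--Riesz, Szeg\H{o}]
  \label{lem:szego}
  Let $s\not\equiv0$ be a nonnegative even trigonometric polynomial of degree
  less than $m$. Then $s=|v|^2$ on the circle for a real polynomial $v$ of
  degree less than $m$ with no zeros in the open disc. Moreover
  $v(0)^2=\inf\int|f|^2s$, the infimum being over real polynomials with
  $f(0)=1$.
\end{lemma}

\subsection{Concentration and volume}

For the upper bound we combine the blocking lemma of \citet[Lemma 4.1]{Yu1994}
with the Hilbert space inequality of \citet{Pinelis1994}, in the form given by
\citet[Lemma 2]{SmaleZhou2007}.

\begin{lemma}
  \label{lem:pinelis}
  Let $V_1,\ldots,V_\mu$ be identically distributed random vectors in a Hilbert
  space, with $\|V_i\|\le K$ and $\E\|V_i\|^2\le\tau^2$. Suppose that they are
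  functions of segments of $\mathbf{X}$ at distance at least $m$ from one
  another. With probability at least $1-\delta-(\mu-1)\beta(m)$,
  \[
    \Big\|\frac1\mu\sum_{i=1}^\mu V_i-\E V_1\Big\|
    \le\frac{2K\log(2/\delta)}{\mu}+\tau\sqrt{\frac{2\log(2/\delta)}{\mu}}.
  \]
\end{lemma}

For the lower bound we need the cube slicing theorem of \citet{Vaaler1979}.

\begin{lemma}
  \label{lem:vaaler}
  The intersection of a cube $[-1,1]^D$ with a linear subspace of dimension
  $\ell$ has $\ell$-dimensional volume at least $2^\ell$.
\end{lemma}

\section{Results}
\label{sec:results}

Let $\widehat\Gamma$ be the Toeplitz matrix of size $p+1$ whose $k^{th}$
diagonal is $n^{-1}\sum_{t=1}^{n-k}X_tX_{t+k}$. Then
$\widehat R_n(a)=a^\top\widehat\Gamma a$ is the training error when the sample
is padded with zeros at both ends. Our estimator is
\begin{equation}
  \label{eq:estimator}
  \ah=\argmin_{a\in\A_p}\ \widehat R_n(a)+\lambda\|a\|^2 .
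\end{equation}
This is the Yule--Walker estimator with $\lambda$ added to the diagonal, known
in speech coding as white noise compensation \citep{Kabal2003}. By
Lemma~\ref{lem:levinson}, it always returns a stationary model.

\begin{theorem}
  \label{thm:upper}
  Let $\mu=\lfloor(n-p)/(2m+2p)\rfloor\ge1$, let $\eta<1$, and suppose that
  $\eta'=\eta-2(\mu-1)\beta(m)>0$. Put
  \[
    \lambda=\frac{32(p+1)^2\log(4/\eta')}{\mu},\qquad\psi=\psi_p(1/\lambda).
  \]
  If $\lambda\le1$, then with probability at least $1-\eta$, both
  \[
    R(\ah)\le R^*+5\psi
    \qquad\text{and}\qquad
    R(\ah)\le\widehat R_n(\ah)+2\sqrt{\psi\,\widehat R_n(\ah)}+5\psi .
  \]
  Consequently, for a universal constant $C$ and all $n,p,m$,
  \begin{equation}
    \label{eq:upper}
    \MM(n,p,m)\le5\,\psi_p\Big(\frac{n}{Cp^2(m+p)}\Big).
  \end{equation}
\end{theorem}

Our main result is that the same function bounds the excess risk of every
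estimator from below. Here and later, $p_0$ is a sufficiently large universal
constant. We have not tried to optimize any constants.

\begin{theorem}
  \label{thm:lower}
  Let $p\ge p_0$ and $n\ge1$.
  \begin{enumerate}
  \item[(a)] If $m\ge p^2\log p$, then $\MM(n,p,m)\ge p^{-8}\,\psi_p(n)$.
  \item[(b)] If $\log n\le p$ and $m\ge53p+2\sqrt p\log n$, then
    $\MM(n,p,m)\ge\frac14\,\psi_p\big(ne^{26\sqrt p}\big)$.
  \end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:upper} up to a polynomial factor at every sample
size. Part (b) is needed when $\psi_p(n)$ is not small, since a polynomial
factor then decides whether learning is possible at all. It shows, for example,
that $e^{\sqrt p}$ observations leave an excess risk bounded away from zero,
although observations $55p$ steps apart are independent.

To state the consequences we fix $m=p^3$. Any larger fixed power of $p$ gives
the same conclusions.

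\begin{corollary}
  \label{cor:rate}
  Let $p\ge p_0$, $\MM=\MM(n,p,p^3)$ and
  $J=2p\log\cosh\big(\frac{\log n}{2p}\big)$. For a universal constant $C$,
  \begin{equation}
    \label{eq:rate}
    \big|\log(1/\MM)-J\big|\le C\min\big\{\log p,\ 1+\sqrt J\big\}.
  \end{equation}
  In particular:
  \begin{enumerate}
  \item[(i)] As $n\to\infty$ with $p=p(n)$, $\MM\to0$ if and only if
    $p=o(\log^2n)$.
  \item[(ii)] For $\exp(-p^{2/3})\le\epsilon\le1/2$, the least $n$ with
    $\MM\le\epsilon$ satisfies $\log n=2\sqrt{p\log(1/\epsilon)}+O(\sqrt p)$,
    with a universal implied constant.
  \item[(iii)] If $p/\log n\to c\in(0,\infty)$, then
    $\MM=n^{-2c\log\cosh(1/(2c))+o(1)}$.
  \end{enumerate}
\end{corollary}

\subsection{Proof components}

Both bounds depend on how large the coefficients of a nearly optimal predictor
have to be. We show that they never need to exceed a certain size, and then
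construct processes for which they must reach it.

\subsubsection{Stationarity limits the useful coefficients}

Bounding the coefficients by $\prod_j(1+|\alpha_j|)$ is familiar from the
numerical analysis of Levinson's algorithm \citep{Cybenko1980}, and stopping
the recursion early is a known remedy for ill-conditioning \citep{Kabal2003}.
The following lemma quantifies the worst-case cost of stopping.

\begin{lemma}
  \label{lem:shrink}
  For $0<\lambda\le1$,
  $\ \min_{a\in\A_p}\{R(a)+\lambda\|a\|^2\}\le R^*+5\psi_p(1/\lambda)$.
\end{lemma}

\begin{proof}
  By the remark after Lemma~\ref{lem:levinson}, we may take $\Gamma$ to be
  positive definite, with $\gamma_0\le1$. Write $|\alpha_j|=\tanh t_j$ and
  \[
    N_k=\prod_{j\le k}\frac{1+|\alpha_j|}{1-|\alpha_j|}=e^{2(t_1+\cdots+t_k)}.
  \]
  Apply Jensen's inequality for the convex function $\log\cosh$ to the $p$
  numbers $t_1,\ldots,t_k,0,\ldots,0$. This gives
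  $\prod_{j\le k}(1-\alpha_j^2)=\prod_{j\le k}\cosh^{-2}t_j\le\psi_p(N_k)$. By
  Lemma~\ref{lem:levinson},
  \[
    R(a^{(k)})\le\psi_p(N_k),\qquad
    \|a^{(k)}\|_1^2\le\prod_{j\le k}(1+|\alpha_j|)^2
    =N_k\prod_{j\le k}(1-\alpha_j^2)\le N_k\psi_p(N_k).
  \]
  Let $N=1/\lambda$. If $N_p\le N$, then $a^{(p)}$ has risk $R^*$ and
  $\lambda\|a^{(p)}\|^2\le\psi_p(N)$. Otherwise let $k\ge1$ be the first index
  with $N_k>N$. Then $R(a^{(k)})\le\psi_p(N)$, and
  $\lambda\|a^{(k)}\|^2\le4\lambda\|a^{(k-1)}\|_1^2\le4\psi_p(N)$.
\end{proof}

\subsubsection{Estimating the second moments}

The rest of the upper bound follows the usual analysis of ridge regression
\citep{CaponnettoDeVito2007,SmaleZhou2007}. Let $H=\Gamma+\lambda I$ and
$\|u\|_H^2=u^\top Hu$. For use in \S\ref{sec:application}, let
$\widetilde\Gamma=n^{-1}\sum_{t=p+1}^nZ_tZ_t^\top$.

\begin{lemma}
  \label{lem:concentration}
  With $\mu$, $\eta'$ and $\lambda$ as in Theorem~\ref{thm:upper}, with
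  probability at least $1-\eta$,
  \begin{equation}
    \label{eq:event}
    |u^\top(\widehat\Gamma-\Gamma)v|\le\tfrac12\sqrt\lambda\,\|u\|_H\|v\|
    \qquad\text{for all }u,v\in\mathbb{R}^{p+1},
  \end{equation}
  and the same holds with $\widetilde\Gamma$ in place of $\widehat\Gamma$.
\end{lemma}

\begin{proof}
  Put $d=p+1$ and $L=\log(4/\eta')\ge1$. The matrix $H^{-1/2}Z_tZ_t^\top$ has
  Frobenius norm at most $d/\sqrt\lambda$, and its mean squared Frobenius norm
  is at most $d\tr(H^{-1}\Gamma)\le d^2$. By convexity, its average over any
  block of times obeys the same bounds.

  Starting at $t=p+1$, form $2\mu$ consecutive blocks of $m+p$ times. The odd
  blocks involve segments of $\mathbf{X}$ at distance greater than $m$, and so
  do the even blocks. Let $\Gamma_1$ and $\Gamma_2$ be the averages of
  $Z_tZ_t^\top$ over the odd and the even blocks. By Lemma~\ref{lem:pinelis}
  with $\delta=\eta'/2$, with probability at least $1-\eta$,
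  \[
    \|H^{-1/2}(\Gamma_i-\Gamma)\|_{\rm op}
    \le\frac{2dL}{\mu\sqrt\lambda}+d\sqrt{\frac{2L}{\mu}}
    =\Big(\frac1{16d}+\frac14\Big)\sqrt\lambda,\qquad i=1,2 .
  \]
  The matrix $n\widehat\Gamma$ is the sum of the outer products of the $n+p$
  lag vectors of the padded sample. At most $4(m+p)$ of these are outside the
  blocks. With $w=\mu(m+p)/n\le1/2$, we therefore have
  \[
    \widehat\Gamma-\Gamma=w(\Gamma_1-\Gamma)+w(\Gamma_2-\Gamma)+\Delta,
  \]
  where $\Delta$ is the contribution of the remaining vectors minus
  $(1-2w)\Gamma$. Both of these matrices are positive semidefinite with norm at
  most $4(m+p)d/n\le2d/\mu\le\lambda/(16d)$, so $\Delta$ obeys the same bound.
  Hence $\|H^{-1/2}(\widehat\Gamma-\Gamma)\|_{\rm op}\le
  (\frac14+\frac1{8d})\sqrt\lambda$, which implies \eqref{eq:event}. For
  $\widetilde\Gamma$ the only change is that fewer vectors remain.
\end{proof}

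\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Assume \eqref{eq:event}. Let $a_\lambda$ minimize $\|a\|_H^2$ over $\A_p$,
  and put $u=\ah-a_\lambda$ and $\omega=\lambda\|\ah\|^2$. The two sets of
  normal equations give $u^\top Ha_\lambda=0$ and
  $u^\top(\widehat\Gamma+\lambda I)\ah=0$. Thus
  \[
    \|u\|_H^2=u^\top H\ah=u^\top(\Gamma-\widehat\Gamma)\ah
    \le\tfrac12\sqrt\omega\,\|u\|_H,
  \]
  and $\|u\|_H^2\le\omega/4$. By Lemma~\ref{lem:shrink},
  \[
    R(\ah)+\omega=\|a_\lambda\|_H^2+\|u\|_H^2\le R^*+5\psi+\omega/4 .
  \]
  This proves the first inequality, and also that $\omega\le20\psi/3$.

  Next let $D=R(\ah)-\widehat R_n(\ah)$. By \eqref{eq:event},
  $D\le\frac12\sqrt\omega\|\ah\|_H\le\frac12\|\ah\|_H^2$. Since
  $\|\ah\|_H^2=\widehat R_n(\ah)+\omega+D$, it follows that
  $\|\ah\|_H^2\le2(\widehat R_n(\ah)+\omega)$. So
  $D\le(\omega\widehat R_n(\ah)/2)^{1/2}+\omega/\sqrt2$, which gives the second
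  inequality.

  For \eqref{eq:upper}, take $\eta=\eta'=1/3$. If $C$ is large and
  $n\ge Cp^2(m+p)$, then $\mu\ge1$ and $1/\lambda\ge n/(Cp^2(m+p))\ge1$, so the
  first inequality applies. For smaller $n$ the right side of \eqref{eq:upper}
  is $5$.
\end{proof}

\subsubsection{Rare outliers penalize large coefficients}

We turn to the lower bound. Like \citet{Shamir2015}, we compare a distribution
with a copy that is contaminated too rarely for the sample to show it. Here the
contamination consists of additive outliers, which add a ridge penalty to the
risk.

\begin{lemma}
  \label{lem:twopoint}
  Let $\mathbf{Y}$ have mean zero and law in $\Laws_m$, with risk function
  $R_Y$ and optimal risk $R_Y^*$. Let $\epsilon>0$, $S\ge R_Y^*+\epsilon$ and
  $\Lambda\ge2$. Suppose that every $a\in\A_p$ with $R_Y(a)\le R_Y^*+\epsilon$
  has $\|a\|^2\ge\Lambda$. Then
  \[
    \MM(n,p,m)\ge\frac{\kappa\epsilon}4,\qquad\text{where }\
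    \kappa=\min\Big\{1,\frac{\Lambda}{16\,np(m+p)^2S}\Big\}.
  \]
\end{lemma}

\begin{proof}
  Let $W_t$ be IID and independent of $\mathbf{Y}$, equal to each of $\pm1$
  with probability $1/(8n)$ and to $0$ otherwise. The processes
  $\frac12\sqrt\kappa\,Y_t$ and $\frac12(\sqrt\kappa\,Y_t+W_t)$ both have laws
  in $\Laws_m$. Their risk functions $R_0$ and $R_1$ satisfy
  \[
    4R_0(a)=\kappa R_Y(a),\qquad4R_1(a)=\kappa R_Y(a)+\frac{\|a\|^2}{4n}.
  \]
  Their samples of length $n$ coincide with probability at least $3/4$. So no
  estimator can fall in one set with probability $2/3$ under the first law and
  in a disjoint set with probability $2/3$ under the second. It therefore
  suffices to show that no $a\in\A_p$ has excess risk at most $\kappa\epsilon/4$
  under both.

  Suppose that $a$ has excess risk at most $\kappa\epsilon/4$ under the first
  law. Then $R_Y(a)\le S$ and $\|a\|^2\ge\Lambda$. Write
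  $a(z)=\prod_{i=1}^p(1-w_iz)$, allowing $w_i=0$, and define
  \[
    a^\flat(z)=a(z)-\frac{z\,a'(z)}{p}
    =\frac1p\sum_{i=1}^p\frac{a(z)}{1-w_iz}\ \in\A_p .
  \]
  Its coefficients are $(1-j/p)a_j$, so
  $\|a\|^2-\|a^\flat\|^2\ge(\|a\|^2-1)/p\ge\Lambda/(2p)$.

  To bound the risk of $a^\flat$, note that any complex polynomial $f$ of
  degree less than $D$ satisfies
  \begin{equation}
    \label{eq:division}
    \|f\|\le D\,\|(1-wz)f\|\qquad\text{for all }w\in\mathbb{C}.
  \end{equation}
  For $|w|\le1$ this holds because
  $f\equiv\sum_{j<D}(wz)^j(1-wz)f$ modulo $z^D$. The case $|w|>1$ follows from
  $|1-wz|=|w|\,|1-z/\bar w|$ on the circle. The autocovariances of $\mathbf{Y}$
  vanish from lag $m$ on, so by Lemma~\ref{lem:szego} there is a polynomial $v$
  of degree less than $m$ with $R_Y(f)=\|vf\|^2$ for all $f\in\A_p$. Applying
  \eqref{eq:division} to each $va/(1-w_iz)$ and using the triangle inequality
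  gives $R_Y(a^\flat)\le(m+p)^2S$. Therefore
  \[
    4R_1(a)-4R_1(a^\flat)\ge\frac{\Lambda}{8np}-\kappa(m+p)^2S
    \ge\kappa(m+p)^2S>\kappa\epsilon. \qedhere
  \]
\end{proof}

\subsubsection{Processes which need large coefficients}

Jensen's inequality in Lemma~\ref{lem:shrink} is tight when all the $\alpha_j$
are equal. This is the case of the Geronimus polynomials
\citep[\S1.6]{Simon2005}, which are associated with spectra having a gap, and
hence with the exponentially small prediction errors studied by
\citet{Rosenblatt1957}. We damp and truncate the corresponding filter to get a
finite range of dependence.

For $q\ge1$ put $r=e^{-1/q}$. Then $1-r^2\ge1/(2q)$, and the Cauchy--Schwarz
inequality gives
\begin{equation}
  \label{eq:point}
  |f(r)|^2\le2q\,\|f\|^2\qquad\text{for every polynomial }f.
\end{equation}

\begin{lemma}
  \label{lem:filter}
  Let $N,q\ge1$, $\sigma=\psi_p(N)^{1/2}$ and
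  $\ell=\lceil\frac q2\log(32q^2N)\rceil$. There are $b\in\A_p$ and a real
  polynomial $h$ of degree less than $\ell$, with $\|h\|\le1$ and
  $h(0)=\sigma$, such that
  \[
    \sup_{|z|\le1}\Big|\frac{b(z)h(z)}{\sigma}-1\Big|\le\frac1{4\sqrt q}
    \qquad\text{and}\qquad b(r)^2\ge e^{-4p/q}N\sigma^2 .
  \]
\end{lemma}

\begin{proof}
  Let $g=a^{(p)}$ be given by \eqref{eq:levinson} with every $\alpha_j$ equal
  to $\alpha=\tanh\big(\frac{\log N}{2p}\big)$. Then $(1-\alpha^2)^p=\sigma^2$,
  the coefficients of $g$ are nonnegative, and
  $g(1)=(1+\alpha)^p=\sigma\sqrt N$. By Lemma~\ref{lem:levinson},
  $\sigma/g(z)=\sum_{j\ge0}c_jz^j$ on the closed disc, with $\sum_jc_j^2=1$.
  Take
  \[
    b(z)=g(rz),\qquad h(z)=\sum_{j<\ell}c_jr^jz^j .
  \]
  For $|z|\le1$,
  \[
    \Big|\frac{b(z)h(z)}{\sigma}-1\Big|
    =\frac{|b(z)|}{\sigma}\Big|\sum_{j\ge\ell}c_jr^jz^j\Big|
    \le\sqrt N\,r^\ell\sqrt{2q}\le\frac1{4\sqrt q}.
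  \]
  Finally, $b(r)=g(r^2)\ge r^{2p}g(1)$.
\end{proof}

We record one consequence. Every $a\in\A_p$ satisfies
$\|ah\|^2=\sigma^2(1+\|ah/\sigma-1\|^2)$, because $ah/\sigma$ has constant term
$1$. Take $q=p$ and suppose that $\|ah\|^2\le\|bh\|^2+\sigma^2/(16p)$. Then
$\|ah/\sigma-1\|^2\le1/(8p)$, and \eqref{eq:point} gives
$|a(r)h(r)|\ge\sigma/2$. As $|b(r)h(r)|\le2\sigma$, we get $|a(r)|\ge b(r)/4$.
A second use of \eqref{eq:point} shows that, for $q=p$,
\begin{equation}
  \label{eq:large}
  \|ah\|^2\le\|bh\|^2+\frac{\sigma^2}{16p}
  \quad\Longrightarrow\quad
  \|a\|^2\ge\frac{N\sigma^2}{32e^4p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
  Apply Lemma~\ref{lem:filter} with $q=p$ and $N=\min\{np^2,p^p\}$. For large
  $p$ we have $p\le\ell\le p^2\log p$. By \eqref{eq:psi} and the monotonicity of
  $N\psi_p(N)$,
  \[
    N\sigma^2\ge e^{-2}\,n\psi_p(n)\qquad\text{and}\qquad
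    N\sigma^2\ge p^2\psi_p(p^2)\ge p^2/2 .
  \]
  Let $Y_t=\ell^{-1/2}\sum_jh_j\xi_{t-j}$, where the $\xi_t$ are independent
  uniform signs. Since $\|h\|_1\le\sqrt\ell$, the law of $\mathbf{Y}$ is in
  $\Laws_\ell$, and $R_Y(a)=\|ah\|^2/\ell$. By \eqref{eq:large} and
  $R_Y^*\le R_Y(b)$, Lemma~\ref{lem:twopoint} applies for large $p$ with
  \[
    \epsilon=\frac{\sigma^2}{16p\ell},\qquad S=\frac{2\sigma^2}{\ell},\qquad
    \Lambda=\frac{N\sigma^2}{32e^4p}.
  \]
  Because $N\le np^2$, the minimum defining $\kappa$ is attained by its second
  term. For a universal $c>0$ and large $p$, this gives
  \[
    \MM(n,p,\ell)\ge\frac{c\,N\sigma^2}{np^3\ell^2}
    \ge\frac{c\,e^{-2}\psi_p(n)}{p^7\log^2p}\ge p^{-8}\psi_p(n). \qedhere
  \]
\end{proof}

\subsubsection{Keeping the process bounded}

The last proof made $\mathbf{Y}$ bounded by dividing it by $\sqrt\ell$, which
costs a polynomial factor in the risk. Part (b) allows only a constant factor.
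We therefore replace the independent signs by an input chosen so that the
output is bounded already.

\begin{lemma}
  \label{lem:bounded}
  Let $h$ be a real polynomial of degree less than $\ell$ with $\|h\|\le1$.
  There is a mean zero process $\mathbf{Y}$ with law in $\Laws_{4\ell}$ and
  risk function $R_Y(a)=\|ahv\|^2$, where $v$ is a polynomial with no zeros in
  the open disc, $\|v\|\le1$ and $v(0)^2\ge1/50$.
\end{lemma}

\begin{proof}
  Let $K\subset\mathbb{R}^\ell$ be the set of polynomials $\xi$ of degree less
  than $\ell$ such that all coefficients of $\xi$ and of $h\xi$ lie in
  $[-1,1]$. The linear map $T\xi=(\xi,h\xi)$ takes $K$ onto a central section
  of a cube. Since $\tr(T^\top T)=\ell(1+\|h\|^2)\le2\ell$, we have
  $\det(T^\top T)\le2^\ell$. By Lemma~\ref{lem:vaaler}, the volume of $K$ is at
  least $2^{\ell/2}$.

  Let $\xi$ be uniform on $K$, and let $f$ be a real polynomial with $f(0)=1$.
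  The first $\ell$ coefficients of $f\xi$ are the image of $\xi$ under a
  triangular map of determinant one, so their differential entropy is at least
  $\frac\ell2\log2$. A random vector $U\in\mathbb{R}^\ell$ has entropy at most
  $\frac\ell2\log(2\pi e\,\E\|U\|^2/\ell)$. Hence
  \begin{equation}
    \label{eq:entropy}
    \E\|f\xi\|^2\ge\frac{\ell}{\pi e}.
  \end{equation}

  We now place independent copies of the pulse $h\xi$ along the time axis. For
  $u\in\mathbb{Z}$, let $\xi^{(u)}$ be copies of $\xi$ and let $B_u$ be
  Bernoulli with mean $1/(2\ell)$, all independent. Put
  \begin{equation}
    \label{eq:starts}
    A_u=B_u\prod_{j=1}^{2\ell-1}(1-B_{u-j})
  \end{equation}
  and $Y_t=\sum_uA_u\,(h\xi^{(u)})_{t-u}$, where the subscript picks out a
  coefficient. Times with $A_u=1$ are at least $2\ell$ apart, so the pulses do
  not overlap and $|Y_t|\le1$. Each $Y_t$ is the same function of the
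  independent variables indexed by $t-4\ell<u\le t$, so the law of $\mathbf{Y}$
  is in $\Laws_{4\ell}$. The rate $\nu=\E A_u$ lies between $1/(2e\ell)$ and
  $1/(2\ell)$.

  The pulses are symmetric and independent, so $\mathbf{Y}$ has mean zero and
  \[
    R_Y(a)=\nu\,\E\|ah\xi\|^2=\int|ah|^2s,\qquad s(z)=\nu\,\E|\xi(z)|^2 .
  \]
  Write $s=|v|^2$ as in Lemma~\ref{lem:szego}. Then $\|v\|^2\le\nu\ell\le1$,
  and \eqref{eq:entropy} gives
  $v(0)^2\ge\nu\ell/(\pi e)\ge1/(2\pi e^2)>1/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
  Apply Lemma~\ref{lem:filter} with $q=\sqrt p$ and $N=ne^{26q}$, and then
  apply Lemma~\ref{lem:bounded} to the resulting $h$. For large $p$,
  $4\ell\le53p+2\sqrt p\log n=O(p^{3/2})$. We have
  $\frac34\sigma\le|bh|\le\frac54\sigma$ on the closed disc. So $h$ has no
  zeros there, and $R_Y^*\le R_Y(b)\le2\sigma^2$. Take $\epsilon=\sigma^2$ and
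  $S=3\sigma^2$.

  Let $a\in\A_p$ have $R_Y(a)\le S$. Replace each factor $1-wz$ of $a$ having
  $|w|>1$ by $\bar w-z$. This gives a polynomial $a^\circ$ with no zeros in the
  open disc, with $|a^\circ|=|a|$ on the circle, and with $|a^\circ(0)|\ge1$.
  The polynomial $G=a^\circ hv/\sigma$ also has no zeros in the open disc, so
  $\log|G|$ is the Poisson integral of its boundary values. Since $\|G\|^2\le3$
  and $|G(0)|^2\ge1/50$,
  \[
    \int\log^-|G|^2=\int\log^+|G|^2-\log|G(0)|^2\le3+\log50<7 .
  \]
  The Poisson kernel at $r$ is at most $(1+r)/(1-r)\le3q$, so
  $|G(r)|^2\ge e^{-21q}$. Using \eqref{eq:point} for $a^\circ$ and for $v$, and
  then Lemma~\ref{lem:filter},
  \[
    4q^2\|a\|^2\ge|a^\circ(r)v(r)|^2=\frac{\sigma^2|G(r)|^2}{h(r)^2}
    \ge\tfrac14e^{-21q}\,b(r)^2\ge\tfrac14e^{-25q}N\sigma^2 .
  \]
  We may thus take $\Lambda=e^{-25q}N\sigma^2/(16p)=ne^{q}\sigma^2/(16p)$. By
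  \eqref{eq:psi}, $N\sigma^2\ge e^{26q}\psi_p(e^{26q})\ge e^{26q-169}$, so
  $\Lambda\ge2$ for large $p$. Also, for large $p$,
  \[
    \frac{\Lambda}{16\,np(4\ell+p)^2S}=\frac{e^{\sqrt p}}{768\,p^2(4\ell+p)^2}\ge1 .
  \]
  Lemma~\ref{lem:twopoint} now gives $\MM(n,p,4\ell)\ge\sigma^2/4$.
\end{proof}

\subsubsection{Comparing the bounds}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
  Since $N\psi_p(N)$ is nondecreasing, \eqref{eq:upper} gives
  $\MM=O(p^5\psi_p(n))$. Together with Theorem~\ref{thm:lower}(a), this proves
  \eqref{eq:rate} with $C\log p$ on the right. If $\log n>p$, then $J\ge p/5$
  and nothing more is needed.

  Suppose that $\log n\le p$. Let $F(x)=-\log\psi_p(e^x)$, so that
  $J=F(\log n)$. For $x>0$ we have $F'(x)=\tanh(x/(2p))$, and
  $\tanh^2y\le-\log(1-\tanh^2y)=2\log\cosh y$ shows that $(F')^2\le F/p$. Hence
  $\sqrt F$ is Lipschitz on the real line with constant $1/(2\sqrt p)$. Both
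  \eqref{eq:upper} and Theorem~\ref{thm:lower}(b) evaluate $F$ within
  $O(\sqrt p)$ of $\log n$, where $\sqrt F=\sqrt J+O(1)$. This completes the
  proof of \eqref{eq:rate}.

  It follows that $\sqrt{\log(1/\MM)}=\sqrt J+O(1)$. Statement (i) holds
  because $J$ is within constant factors of $\min\{(\log n)^2/p,\log n\}$. For
  (ii), the inverse of $\sqrt F$ on $[0,\infty)$ is
  $y\mapsto2p\operatorname{arcosh}(e^{y^2/(2p)})$, which equals
  $2\sqrt p\,y+O(y^3/\sqrt p)$ for $0\le y\le\sqrt p$. Apply this with
  $y=\sqrt{\log(1/\epsilon)}+O(1)$, noting that $y^3=O(p)$. Statement (iii)
  follows directly from \eqref{eq:rate}.
\end{proof}

\section{Application}
\label{sec:application}

Theorem~\ref{thm:upper} exploits the stationarity of the data. The approach of
\citet{McDonald2011} is to impose stationarity on the model and add no penalty.
We now find the worst-case risk of that approach. Let $\widetilde a$ be any
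minimizer of the least squares training error $a^\top\widetilde\Gamma a$ over
the closure of $\B_p$.

\begin{theorem}
  \label{thm:ls}
  With $\mu$, $\eta'$ and $\lambda$ as in Theorem~\ref{thm:upper},
  $R(\widetilde a)\le R^*+3\cdot4^p\lambda$ with probability at least $1-\eta$.

  Conversely, for $p\ge p_0$ and $n\ge p^3$ there is a law in $\Laws_{p^3}$
  with $R^*\le2/n$ under which, with probability at least $0.9$, the training
  error of $\widetilde a$ is at most $1/n$ and
  \[
    R(\widetilde a)\ge\frac{4^p}{p^2n}.
  \]
  On the same event, unconstrained least squares and unpenalized Yule--Walker
  estimation also return $\widetilde a$.
\end{theorem}

\begin{proof}
  Let $a^*$ attain $R^*$ in the closure of $\B_p$, and put
  $u=\widetilde a-a^*$. The excess risk is
  $D=u^\top\Gamma u=u^\top\Gamma(\widetilde a+a^*)$, while
  $u^\top\widetilde\Gamma(\widetilde a+a^*)\le0$ by the choice of
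  $\widetilde a$. Both $\widetilde a$ and $a^*$ have norm at most $2^p$, so
  Lemma~\ref{lem:concentration} gives
  $D\le2^p\sqrt\lambda\,(D+4^{p+1}\lambda)^{1/2}$. This implies
  $D\le3\cdot4^p\lambda$.

  For the converse, take $h$ from Lemma~\ref{lem:filter} with $q=p$ and
  $N=p^p$, so that $p\le\ell\le p^2\log p$. Define $A_u$ by \eqref{eq:starts},
  now with $\E B_u=1/(100\ell)$. Let $W_t$ be IID and independent of the $B_u$,
  equal to each of $\pm1$ with probability $1/(40n)$ and to $0$ otherwise. Put
  \[
    X_t=\frac1{\sqrt n}\sum_uA_uh_{t-u}+\frac12W_t .
  \]
  The law of $\mathbf{X}$ is in $\Laws_{3\ell}\subset\Laws_{p^3}$, and
  \[
    R^*\le\E X_t^2\le\frac2n,\qquad R(a)\ge\frac{\|a\|^2}{80n}\quad\text{for all }a.
  \]
  Consider three events: $W_1=\cdots=W_n=0$; $B_u=0$ throughout
  $(p-2\ell,p]\cup(n-2\ell,n]$; and $B_u=1$ for some $u\in(p,n-2\ell]$. For
  large $p$ they fail with probabilities at most $0.05$, $0.04$ and $0.01$.

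  When all three occur, the first $u>p$ with $B_u=1$ has $A_u=1$. The sample
  then consists of one or more complete copies of $h/\sqrt n$, with at least
  $p$ zeros between copies and at each end. Both $a^\top\widetilde\Gamma a$ and
  $a^\top\widehat\Gamma a$ are therefore positive multiples of $\|ah\|^2$. This
  is a positive definite Toeplitz form, so its unique minimizer over $\A_p$
  lies in $\B_p$, and all three estimators equal it. Its training error is at
  most that of $a=1$, which is at most $1/n$. By \eqref{eq:large} and
  \eqref{eq:psi}, $\|\widetilde a\|^2\ge4^p/(32e^6p)$. This gives the bound on
  $R(\widetilde a)$ for large $p$.
\end{proof}

So, with the cap inactive, no sharper analysis can remove the exponential
factor from a generalization error bound for this estimator. In the example,
the stationarity constraint does not even bind. For comparison, take $n=4^p$.
Constrained least squares may still have excess risk of order $p^{-2}$, while
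\eqref{eq:estimator} has excess risk at most a polynomial in $p$ times
$\psi_p(4^p)=(16/25)^p$. By Theorem~\ref{thm:lower}(a), the base $16/25$ cannot
be lowered.

\section{Discussion}
\label{sec:discussion}

Our results support the claim of \citet{McDonald2011} that stationarity makes
AR models learnable without further assumptions on the coefficients, and they
show how far that claim can be taken. Constraining least squares to the
stability domain gives uniform consistency for orders up to about
$\frac12\log_2n$. Adding a ridge penalty, whose size does not depend on the
unknown coefficients, extends this to all $p=o(\log^2n)$. No way of choosing
coefficients goes further.

The lower bounds concern procedures which return a linear predictor, as is
required when the fitted coefficients are themselves the product of the
analysis. They do not cover nonlinear forecasts, which for IID regression data
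avoid all dependence on the size of the coefficients
\citep{ForsterWarmuth2002,VaskeviciusZhivotovskiy2023}. A guarantee polynomial
in $p$ must therefore rest on something besides stationarity, such as clipping
the forecasts, capping the loss, or restricting the distribution.

Two questions remain. Our hard processes have a range of dependence at least of
order $p$, and we do not know the minimax risk when $m$ is much smaller than
$p$. And in the critical regime $\log n=s\sqrt p$, Corollary~\ref{cor:rate}
gives $\MM=\exp(-s^2/4+O(1+s))$ for fixed $s$ and large $p$, but it does not
say whether $\MM$ converges as $p\to\infty$, or to what function of $s$.

\end{document}
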